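# The Least Difference Between the Empirical Histogram and the Probability Histogram for Weighted Sums

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diaconis and Freedman found a double-exponential limit for the largest excess of a histogram over its expectation, when the data are sums of $n$ independent, identically distributed integer variables. We ask how small this excess can be made by giving the summands nonzero weights and adding an independent discrete term. The summands have span one and finite variance. The excess is measured in units of $\sqrt\lambda$, where $\lambda$ is the largest expected count and $\lambda/\log n\to\infty$. The answer depends on a constant $\beta$ of the summand law, which is $1/2$ for fair coins and dice. The Diaconis–Freedman law is an asymptotic stochastic lower bound for all such sums if and only if $\beta\ge 1/2$. For a biased coin, we find the law that replaces it. If no weight is used more than $n^\gamma$ times, where $0\le\gamma\le1$, the best first-order lower bound is $\sqrt{\kappa\log n}$, with $\kappa=\min\{3-2\gamma,\ 2\max_j j\beta^j\}$.

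## 1. Introduction.

When the shape of a histogram is explained by saying that each observation is a sum of many independent effects, there is seldom a reason to give the effects equal weight. Diaconis and Freedman (1980) determined the largest sampling error in the histogram when the weights are equal. It is natural to ask whether other weights can do better. For fair coins and dice they cannot, even in the constant of the limit law. For every biased coin they can.

To set up the problem, let $X_1,X_2,\ldots$ be independent and integer-valued, with a fixed common law $q(v)=P(X_1=v)$. Assume

$$\text{g.c.d.}\{v-v':q(v)q(v')>0\}=1,\qquad 0<\sigma^2=\operatorname{Var}X_1<\infty. \tag{1.1}$$

Let $a_1,\ldots,a_n$ be nonzero real numbers, and let $Y$ be a discrete real random variable independent of the $X$'s. The weights and $Y$ may depend on $n$ in any way. Put

$$S=Y+a_1X_1+\cdots+a_nX_n,\qquad p(y)=P(S=y),\qquad p^*=\max_y p(y). \tag{1.2}$$

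A *cell* is a number $y$ with $p(y)>0$. Among $k$ independent copies of $S$, let $N_y$ fall in cell $y$. Set

$$M=\max_y\,[N_y-kp(y)],\qquad \lambda=kp^*. \tag{1.3}$$

Thus $\lambda$ is the largest expected count, and $\sqrt\lambda$ is asymptotically the standard deviation of that count. All limits are taken as

$$n\to\infty\quad\text{and}\quad\lambda/\log n\to\infty. \tag{1.4}$$

Suppose for the moment that every $a_i$ is 1, that $Y=0$, and that $E|X_1|^3<\infty$. Then $p^*=[1+O(n^{-1/2})]/(\sigma\sqrt{2\pi n})$. Freedman (1977) showed that $M/\sqrt{\lambda\log n}\to1$ in probability. If $\lambda/(\log n)^3\to\infty$, the main theorem of Diaconis and Freedman (1980) gives

$$P\{M\le t_n(x)\sqrt\lambda\}\to\exp[-\sigma\sqrt2\,e^{-x/2}],\qquad t_n(x)=\sqrt{\log n-2\log\log n+x}. \tag{1.5}$$

Whether this can be improved depends on the number

$$\beta=\inf_W\ \frac{\text{second largest atom of }X_1+W}{\text{largest atom of }X_1+W}. \tag{1.6}$$

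Here $W$ is independent of $X_1$ and takes finitely many integer values. The ratio is 1 when the largest atom is tied. Lemma (3.4) shows that $0<\beta<1$, and computes the examples used below.

**(1.7) Theorem.** *Assume (1.1–1.4).*

*(a) If $\beta\ge1/2$, then for every choice of the weights and $Y$, and every $x$,*
$$\limsup P\{M\le t_n(x)\sqrt\lambda\}\le\exp[-\sigma\sqrt2\,e^{-x/2}].$$

*(b) If $\beta\ge1/2$ and the probability converges to this bound for some $x$, then all but $o(n)$ of the weights have the same absolute value.*

*(c) If $\beta<1/2$, there are integer weights and integer-valued $Y$ for which the probability tends to 1 for every $x$.*

By (1.5), equal weights attain the bound in (a) under the assumptions of Diaconis and Freedman. The next result gives the best first-order bound for every $q$. It also shows the effect of limiting the repetitions among the weights. The case $\gamma=1$ imposes no limit, and $\gamma=0$ means distinct weights.

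**(1.8) Theorem.** *Assume (1.1–1.4). Fix $\gamma\in[0,1]$, and allow only weights in which no number occurs more than $n^\gamma$ times. Let*
$$\kappa=\min\Big\{3-2\gamma,\ \ 2\max_{j=1,2,\ldots}j\beta^j\Big\},$$
*and let $0<\kappa'<\kappa<\kappa''$.*

*(a) For all allowed weights and all $Y$, $P\{M>\sqrt{\kappa'\lambda\log n}\}\to1$.*

*(b) For some allowed integer weights and integer-valued $Y$, $P\{M\le\sqrt{\kappa''\lambda\log n}\}\to1$. If $\kappa=3-2\gamma$, one can take $Y=0$.*

TABLE 1. The constant $\kappa$ of theorem (1.8). The constant for equal weights is 1.

| law of $X_1$ | $\beta$ | $\kappa$, any weights | $\kappa$, distinct weights |
|---|---|---|---|
| coin with chance 1/3 of heads | 2/5 | 4/5 | 4/5 |
| fair coin or fair die | 1/2 | 1 | 1 |
| binomial $(4,1/2)$ | 2/3 | 1 | 16/9 |
| binomial $(6,1/2)$ | 3/4 | 1 | 81/32 |
| binomial $(8,1/2)$ | 4/5 | 1 | 3 |

For a biased coin, the extremal limit law can be identified, and the extremal example needs no $Y$.

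**(1.9) Theorem.** *Let $q(1)=\theta$ and $q(0)=1-\theta$, where $0<\theta<1$ and $\theta\ne1/2$. Then $\beta=\theta(1-\theta)/[\theta^2+(1-\theta)^2]<1/2$. Under (1.4), for all weights, all $Y$ and every $x$,*
$$\limsup P\Big\{M\le\sqrt{\beta\lambda\,(2\log n-\log\log n+x)}\Big\}\le\exp\Big[-\frac{e^{-x/2}}{2\sqrt\pi}\Big].$$
*The probability converges to this bound if $n$ is even, $Y=0$, the weights are $\pm3,\pm3^2,\ldots,\pm3^{n/2}$, and $\lambda/(\log n)^3\to\infty$.*

Besides the two papers already mentioned, the closest work is on the Littlewood–Offord problem of maximizing $p^*$. For fair coins, Erdős (1945) showed that equal weights are extremal. Sárközy and Szemerédi (1965) and Halász (1977) treated weights with few repetitions. For even $n$, Juškevičius and Kurauskas (2019) showed that equal numbers of weights $+1$ and $-1$ are extremal, whatever $q$ may be. See also Singhal (2019) and Kurauskas (2026).

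An upper bound on $p^*$ does not force $M/\sqrt\lambda$ to be large, because one atom might tower over all the others. For a general discrete law, Kontorovich and Painsky (2024) bound the largest absolute error in terms of the whole list of atoms, sharply up to constants for large $k$. Our task is to show that a weighted sum must have many atoms comparable to its largest. The estimates that do this are (3.8), (4.1) and (5.1).

The theorems concern the size of the maximum, and say nothing about its location. All the lower bounds apply when $Y=0$. However, the example for a general $q$ with $\kappa<3-2\gamma$ uses $Y$, and we do not determine the best constant in that case if $Y=0$ is required.

Section 2 explains the constants informally, and section 3 collects the inequalities. The lower bounds in (1.7) and (1.8) are proved in sections 4 and 5. Section 6 has the examples, and section 7 treats biased coins.

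## 2. Heuristics.

Nothing in this section is used in the proofs. Suppose $n^s$ cells have probability $rp^*$. Their counts are nearly independent and normal, with variance $r\lambda$. The largest excess among them is therefore about $\sqrt{2sr\lambda\log n}$. There are two ways to keep $2sr$ small.

One is to pack the weights as tightly as allowed, using each of $1,2,\ldots,n^{1-\gamma}$ about $n^\gamma$ times. The histogram is then a bell of width $n^{3/2-\gamma}$, and $2sr=3-2\gamma$.

The other is to separate the weights so widely that $S$ behaves like a vector with independent coordinates. Each coordinate is given the law of an $X_1+W$ that is nearly optimal in (1.6). Now one cell stands alone at the top. Changing $j$ coordinates gives about $n^j$ cells of relative height $\beta^j$, so $2sr=2j\beta^j$. Theorem (1.8) says that no intermediate arrangement beats both of these.

For a fair coin with unrestricted weights, the two arrangements tie to first order. With separated weights, the cells with $j=2$ make $M^2/\lambda$ about $\log n-\frac14\log\log n$. With equal weights it is about $\log n-2\log\log n$. So equal weights win, but only in the second term.

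## 3. Probability Inequalities.

Translate $Y$ so that $p(0)=p^*$, and put $r(y)=p(y)/p^*$ for all real $y$. Positive constants $c$ and $C$ may change from line to line. They may depend on $q$ and on parameters held fixed, but not on $n$.

Let $\bar\Phi$ be the standard normal upper tail, so $\bar\Phi(t)\sim e^{-t^2/2}/(t\sqrt{2\pi})$. Define

$$\phi_t(r)=\bar\Phi(t/\sqrt r),\quad \phi_t(0)=0,\qquad Q(t)=\sum_y\phi_t(r(y)). \tag{3.1}$$

The derivative of $\phi_t$ is a positive multiple of $r^{-3/2}e^{-t^2/(2r)}$. So $\phi_t$ is increasing, and it is convex on $[0,1]$ when $t^2\ge3$.

The first two lemmas reduce the study of $M$ to that of $r$.

**(3.2) Lemma.** *If $t>0$ and $t^2$ is of order $\log n$, there is a $t'>0$ with $t'^2=t^2+o(1)$ such that, for large $n$,*
$$P\{M\le t\sqrt\lambda\}\le e^{-Q(t')}.$$

*Proof.* We use three known results.

- The Kolmogorov–Rogozin inequality (Petrov, 1975, chapter III) gives $p^*\le C/\sqrt n$, uniformly in the weights and $Y$.
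- For multinomial counts, $P\{N_y\le z_y\text{ for all }y\}\le\prod_yP\{N_y\le z_y\}$ (Mallows, 1968). Countably many cells are handled by passing to the limit.
- If $N$ is binomial $(k,p)$ with $p\le1/4$, and $m$ is an integer in $[kp,k]$, then $P\{N\ge m\}\ge\bar\Phi\big((m-kp)/\sqrt{kp(1-p)}\big)$ (Slud, 1977).

Apply the last with $m=\lfloor kp(y)+t\sqrt\lambda\rfloor+1$. This is eventually at most $2\lambda\le k$, by (1.4). We get
$$P\{N_y>kp(y)+t\sqrt\lambda\}\ge\phi_{t'}(r(y)),\qquad t'=\frac{t+\lambda^{-1/2}}{\sqrt{1-p^*}}.$$
Here $t'^2-t^2=O(t/\sqrt\lambda+t^2p^*)=o(1)$. Now use Mallows' inequality and $1-z\le e^{-z}$. □

**(3.3) Lemma.** *Fix $A,u>0$. Let $\mathcal C$ be a set of cells, depending on $n$. Suppose $\liminf t^2/\log n>2u$, where $t>0$ and $t^2=O(\log n)$. Suppose too that*
$$\sum_yr(y)^{A\log n}\le n^A\ \text{ for large } n,\qquad \sum_{y\in\mathcal C}n^{-u/r(y)}\to0.$$
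*Then $P\{N_y-kp(y)>t\sqrt\lambda\text{ for some }y\in\mathcal C\}\to0$.*

*Proof.* Write $r=r(y)$ and $P_y=P\{N_y-kp(y)>t\sqrt\lambda\}$. For $s\ge0$, the exponential Chebyshev inequality gives
$$P_y\le\exp\big(\tfrac12\lambda rs^2e^s-st\sqrt\lambda\big).$$
Let $K=2A/u$ and $s=Kt\lambda^{-1/2}\log(1/r)$. Eventually $Kt\lambda^{-1/2}\le1/2$, so $e^s\le r^{-1/2}$. Choose $\delta\in(0,e^{-2}]$ so that $K\sqrt r\log(1/r)\le1$ for $r\le\delta$. For such $r$,
$$P_y\le r^{Kt^2/2}\le r^{2A\log n}.$$
The cells with $r\le\delta$ therefore contribute at most $\delta^{A\log n}n^A\le n^{-A}$.

For $r>\delta$ and large $n$, Bernstein's inequality gives
$$P_y\le\exp\Big[-\frac{t^2}{2(r+t/\sqrt\lambda)}\Big]\le n^{-u/r}.$$
Sum over $\mathcal C$. □

We next put (1.6) in dual form.

**(3.4) Lemma.** *We have $0<\beta<1$. There is a probability $\pi$ on the nonzero differences of points in the support of $q$ such that*

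$$\sum_h\pi(h)q(v+h)\ge\beta q(v)\quad\text{for all }v. \tag{3.5}$$

*For a fair die with two or more faces, $\beta=1/2$. For a coin, $\beta$ is given by the formula in (1.9). For the binomial $(N,1/2)$ law with $N$ even, $\beta=N/(N+2)$.*

*Proof.* Let $\Pi$ be the set of measures of mass at most 1 on the nonzero integers. Suppose $\pi\in\Pi$ satisfies (3.5) with $b$ in place of $\beta$. The same inequality then holds for the law of $X_1+W$. Evaluating it at a mode shows that $\beta\ge b$.

Take $v_1\ne v_2$ in the support of $q$, and $\pi(h)=\frac12[q(v_1-h)+q(v_2-h)]$ for $h\ne0$. Given $v$, choose $v_l\ne v$ and keep only the term $h=v_l-v$. This shows $\beta\ge\frac12\min_lq(v_l)>0$. If $-W$ is uniform on the set consisting of the smallest and largest modes of $q$, then $X_1+W$ has a unique mode. So $\beta<1$.

Now let $\omega$ be a probability on a finite subset of the support of $q$. Let $P(W=-v)$ be proportional to $\omega(v)/q(v)$. Then
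$$\max_{h\ne0}\sum_v\omega(v)\frac{q(v+h)}{q(v)}=\max_{h\ne0}\frac{P(X_1+W=h)}{P(X_1+W=0)}\ge\beta.$$
The set $\Pi$ is convex and compact under pointwise convergence, and the left side of (3.5) is continuous in $\pi$. By the minimax theorem, some $\pi\in\Pi$ satisfies (3.5) on the given finite set. By compactness, some $\pi$ satisfies it everywhere. Delete the $h$ that are not differences of support points, and normalize.

For a die, the two-point $W$ above gives the ratio $1/2$, and $\pi(\pm1)=1/2$ gives $b=1/2$. For a coin, use $W=-X_2$ and
$$\pi(1)=\frac{(1-\theta)^2}{\theta^2+(1-\theta)^2},\qquad\pi(-1)=1-\pi(1).$$
For the binomial, use $W=0$ and $\pi(\pm1)=1/2$, noting that $\frac12\big[\frac{N-v}{v+1}+\frac v{N-v+1}\big]\ge\frac N{N+2}$. □

For a set $I$ of indices, write $S_I=\sum_{i\in I}a_iX_i$.

**(3.6) Lemma.** *If the $h_i$, for $i\in I$, are independent with law $\pi$, then $E\,r(\sum_{i\in I}h_ia_i)\ge\beta^{|I|}$.*

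*Proof.* For fixed $h$,
$$p\Big(\sum_Ih_ia_i\Big)=\sum_{v\in\mathbb Z^I}P\Big\{S-S_I=-\sum_Iv_ia_i\Big\}\prod_Iq(v_i+h_i).$$
Average over $h$. By (3.5), the result is at least $\beta^{|I|}p(0)$. □

Repeated weights make $r$ flat near 0. To show this with the right constant, we need a local limit theorem for differences. The case $d=0$ is classical (Petrov, 1975, chapter VII), and the method is the usual one.

Let $\nu_m$ be the law of $X_1+\cdots+X_m$, and let $g_m$ be the normal density with the same mean and variance. Put $\mu=EX_1$ and $w_m(v)=[1+(v-m\mu)^2/m]^{-1}$. Write $\Delta$ for the forward difference.

**(3.7) Lemma.** *For $d=0,1,2$, uniformly in integers $v$, as $m\to\infty$,*
$$|\Delta^dg_m(v)|\le Cm^{-(d+1)/2}w_m(v),\qquad|\Delta^d(\nu_m-g_m)(v)|\le o(1)\,m^{-(d+1)/2}w_m(v).$$

*Proof.* Let $\psi$ be the characteristic function of $X_1-\mu$, and let $z=(v-m\mu)/\sqrt m$. By Fourier inversion,
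$$m^{(d+1)/2}\Delta^d\nu_m(v)=\frac1{2\pi}\int_{-\pi\sqrt m}^{\pi\sqrt m}e^{-i\tau z}U_m(\tau)\,d\tau,$$
where
$$U_m(\tau)=\big[\sqrt m\,(e^{-i\tau/\sqrt m}-1)\big]^d\,\psi(\tau/\sqrt m)^m.$$
Integrating by parts twice shows that multiplication by $z^2$ replaces $U_m$ by $-U_m''$. The boundary terms cancel, because $e^{-i\tau z}U_m$ and $e^{-i\tau z}U_m'$ have period $2\pi\sqrt m$.

By (1.1), on $[-\pi,\pi]$ we have $|\psi(s)|\le e^{-cs^2}$, $|\psi'(s)|\le\sigma^2|s|$ and $|\psi''(s)|\le\sigma^2$. Hence, for $m\ge4$, both $U_m$ and $U_m''$ are dominated by $C(1+\tau^4)e^{-c\tau^2}$ on the range of integration. They converge pointwise to $(-i\tau)^de^{-\sigma^2\tau^2/2}$ and its second derivative.

The same formulas, bounds and limits hold for $g_m$, with $\psi(s)=e^{-\sigma^2s^2/2}$ and integration over the line. Apply dominated convergence. □

**(3.8) Proposition.** *Fix $K$. Suppose the distinct numbers $b_1,\ldots,b_K$ occur $m_1,\ldots,m_K$ times among the weights. For $h\in\mathbb Z^K$, let $\|h\|^2=\sum_lh_l^2/(\sigma^2m_l)$. As $\min_l m_l\to\infty$,*
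$$r(h\cdot b)+r(-h\cdot b)\ge2-[1+o(1)]\,\|h\|^2,$$
*uniformly in $h$, the weights and $Y$. In particular, $r(h\cdot b)\ge1-2\|h\|^2$ when $\min_l m_l$ is large.*

*Proof.* On $\mathbb Z^K$, let $\nu$, $g$ and $w$ be the tensor products of the $\nu_{m_l}$, the $g_{m_l}$ and the $m_l^{-1/2}w_{m_l}$, respectively. Let $S'$ be $S$ with the terms of weights $b_1,\ldots,b_K$ removed, and put $f(v)=P\{S'=-v\cdot b\}/p^*$. Define
$$F(h)=\sum_vf(v)\nu(v+h),\qquad G(h)=\sum_vf(v)g(v+h).$$
Then $F(h)=r(h\cdot b)\le1=F(0)$.

By (3.7), $\nu\ge c\prod_lm_l^{-1/2}$ on a box with sides $\lceil\sqrt{m_l}\,\rceil$. Since $f\ge0$ and $F\le1$, the sum of $f$ over any translate of this box is at most $C\prod_l\sqrt{m_l}$. Tile $\mathbb Z^K$ by such translates. The maxima of $w$ over the tiles add up to at most $C\prod_lm_l^{-1/2}$. Therefore
$$\sum_vf(v)w(v+h)\le C\quad\text{for all }h.$$

Put $\Theta=F-G$, and let $\Delta_l$ be the difference in coordinate $l$. Replace the factors of $\nu$ by those of $g$ one at a time. Then (3.7) and the last display give, uniformly on $\mathbb Z^K$,
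$$\Theta=o(1),\qquad\Delta_l\Delta_{l'}\Theta=o\big((m_lm_{l'})^{-1/2}\big).$$
The quantity $\Theta(h)+\Theta(-h)-2\Theta(0)$ is a signed sum containing $|h_lh_{l'}|$ values of $\Delta_l\Delta_{l'}\Theta$ for each pair $(l,l')$. So it is $o(\|h\|^2)$.

Finally, by the inequality of the arithmetic and geometric means,
$$g(v+h)+g(v-h)\ge2g(v)e^{-\|h\|^2/2}\ge g(v)(2-\|h\|^2).$$
Thus $G(h)+G(-h)-2G(0)\ge-\|h\|^2G(0)$, where $G(0)=1+o(1)$. Add the estimate for $\Theta$ to get the first assertion. The second follows because $r\le1$. □

We will twice use the following elementary count.

**(3.9)** *If $0=z_0<z_1<\cdots<z_u$, then the $su$ numbers $(s-i)z_{l-1}+iz_l$, for $1\le l\le u$ and $1\le i\le s$, are distinct.*

Indeed, they increase strictly in the lexicographic order of $(l,i)$.

## 4. Proof of theorem (1.7), parts (a) and (b).

Let $b_1,\ldots,b_D$ be the distinct values of the weights, with multiplicities $m_1\ge\cdots\ge m_D$. Put $m_l=0$ for $l>D$. The first step shows that $Q$ is large unless a few values account for most of the weights. It holds for every $\beta$.

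**(4.1) Lemma.** *Let $t^2$ be of order $\log n$, and let $n$ be large.*

*(a) $Q(t)\ge D\,\phi_t(\beta)$.*

*(b) If $m_u\ge\log n$, then $Q(t)\ge c\,u\sqrt{m_u/\log n}\ \bar\Phi(t)$.*

*Proof.* Claim (a). For each $h\ne0$, the numbers $hb_l$ are distinct. So $Q(t)\ge\sum_l\phi_t(r(hb_l))$. Average with respect to $\pi$, and use Jensen's inequality and (3.6).

Claim (b). Let $s=\lfloor\sqrt{m_u/\log n}\rfloor\ge1$. The numbers $b_1,\ldots,b_u$ have at least $u/2$ distinct absolute values. By (3.9), there are at least $su/2$ distinct numbers $hb_l+h'b_{l'}$ with $l,l'\le u$ and $|h|+|h'|\le s$. Proposition (3.8), with $K\le2$, shows that $r\ge1-2/(\sigma^2\log n)$ at each. Uniformly for $0\le1-r\le C/\log n$,

$$\phi_t(r)=[1+o(1)]\,\bar\Phi(t)\exp[-\tfrac12t^2(1-r)]. \tag{4.2}$$

So each of these cells contributes at least $c\,\bar\Phi(t)$. □

*Proof of (1.7a).* Let $t^2=t_n(x)^2+o(1)$. By (3.2), it is enough to show that $\liminf Q(t)\ge\sigma\sqrt2\,e^{-x/2}$. Consider any subsequence along which $Q(t)$ has a finite limit $Q_\infty$. We have

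$$\bar\Phi(t)\sqrt{n/\log n}\to e^{-x/2}/\sqrt{2\pi},\qquad\phi_t(1/2)\ge c\,(\log n)^{3/2}/n. \tag{4.3}$$

Since $\beta\ge1/2$, (4.1a) gives $D=O(n/(\log n)^{3/2})$. The values of multiplicity below $\log n$ therefore account for only $o(n)$ weights. For the other values, (4.1b) and (4.3) give $m_u\le Cn/u^2$. Hence, along a further subsequence,
$$m_l/n\to\alpha_l\ \text{ for every }l,\qquad\sum_l\alpha_l=1.$$

Fix $K$ with $\alpha_K>0$. Let $l_0$ minimize $|b_l|$ over $l\le K$. Put $\rho_l=1$ if $|b_l|=|b_{l_0}|$, and $\rho_l=2$ otherwise. Passing to a subsequence again, we may suppose that $l_0$ and $\rho_1,\ldots,\rho_K$ do not depend on $n$. Let
$$V=\sum_{l\le K}\rho_l^2\alpha_l.$$

We construct a long sequence of distinct cells to which (3.8) applies. As $\tau$ increases from 0, the vector $(\lfloor\tau\rho_l\alpha_l\rfloor)_{l\le K}$ moves by unit coordinate steps $e_l$. Take simultaneous steps one at a time. Whenever it steps from $v$ to $v+e_l$ with $\rho_l=2$, insert the point $v+e_{l_0}$ between them.

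Call the resulting sequence $v(0)=0,v(1),v(2),\ldots$. By construction, $y_s=\sum_lv_l(s)|b_l|$ is strictly increasing. So the numbers $\pm y_s$, for $s\ge1$, are all distinct. By time $\tau$ the sequence has $\tau V+O(1)$ terms, and therefore
$$v_l(s)=s\rho_l\alpha_l/V+O(1).$$

Fix $A$. Uniformly for $s\le A\sqrt{n/\log n}$,
$$\|v(s)\|^2=\frac{s^2}{\sigma^2Vn}+o(1/\log n).$$
Apply (3.8) with $h_l=v_l(s)\operatorname{sign}b_l$. Convexity and (4.2) give
$$\phi_t(r(y_s))+\phi_t(r(-y_s))\ge[2+o(1)]\,\bar\Phi(t)\exp\Big[-\frac{s^2\log n}{4\sigma^2Vn}\Big].$$
The sum over $s$ is a Riemann sum. Use (4.3), and then let $A\to\infty$:

$$Q_\infty\ge\frac{2e^{-x/2}}{\sqrt{2\pi}}\int_0^\infty e^{-z^2/(4\sigma^2V)}dz=\sigma\sqrt{2V}\,e^{-x/2}. \tag{4.4}$$

Now $V\ge\sum_{l\le K}\alpha_l$, and this sum can be made arbitrarily close to 1. □

*Proof of (1.7b).* By (3.2), the hypothesis forces $\limsup Q(t)\le\sigma\sqrt2\,e^{-x/2}$ for some $t$ with $t^2=t_n(x)^2+o(1)$. Suppose that, along a subsequence, at least $\eta n$ weights differ from $b_1$ in absolute value, where $\eta>0$.

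Run the preceding argument within that subsequence, taking $\sum_{l\le K}\alpha_l>1-\eta/2$. Either $\rho_1=2$, or the $\alpha_l$ with $\rho_l=2$ add up to at least $\eta/2$. In both cases,
$$V\ge\sum_{l\le K}\alpha_l+3\min(\alpha_1,\eta/2).$$
For suitable $K$ this exceeds 1, which contradicts (4.4). □

## 5. Proof of theorem (1.8), part (a).

The result rests on the following statement about the atoms of $S$.

**(5.1) Proposition.** *Assume (1.1–1.2), and suppose no number occurs more than $n^\gamma$ times among the weights. Fix a positive integer $j$, and $0<\epsilon<\min(\beta^j,1/20)$. For all large $n$, uniformly in the weights and $Y$, one of the following holds:*

*(A) at least $n^{3/2-\gamma-10\epsilon}$ cells have $r\ge1-\epsilon$;*

*(B) at least $n^{j(1-4\epsilon)}$ cells have $r\ge\beta^j-\epsilon$.*

*Note.* Taking $j=2$ gives $p^*\le n^{\gamma-3/2+o(1)}$. So (5.1) contains the exponents of Erdős and of Sárközy and Szemerédi.

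The difficulty is that the cells supplied by (3.6) may coincide. We will show that many coincidences lead to (A).

Several ingredients are borrowed. Maximal sets without small relations are used as in Tao and Vu (2009). Entropy yields near invariance under translation as in Kaimanovich and Vershik (1983), and near periods are added as in Croot and Sisask (2010). The conditioning step in (5.3) is of the kind used by Raz (1998). The standard entropy inequalities are in Cover and Thomas (2006).

Say that a set $B$ of indices has *rank at most $d$* if there are at most $d$ real numbers of which each $a_i$, for $i\in B$, is an integer combination with coefficients in $[-n,n]$. Write $H$ for entropy.

**(5.2) Lemma.** *For large $n$, if $B$ has rank at most $d$, then $H(S_J)\le2d\log n$ for every $J\subset B$.*

*Proof.* $S_J$ is a function of at most $d$ integer-valued variables, each with variance at most $\sigma^2n^3$. Each has entropy at most $\frac12\log[2\pi e(\sigma^2n^3+\frac1{12})]\le2\log n$. □

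Let $d_J(y)$ be the total variation distance between the laws of $S_J$ and $S_J+y$. It is even and subadditive in $y$, and does not increase when $J$ is enlarged. The next lemma turns near invariance in total variation into a bound at individual cells.

**(5.3) Lemma.** *Suppose $H(S_B)\le L$, and let $J_1,\ldots,J_m$ be disjoint subsets of $B$. For one of these sets $J$,*
$$r(y)\ge1-\sqrt{L/(2m)}-d_J(y)\quad\text{for all real }y.$$

*Proof.* For any $J$, let $f_J(z)=P\{S-S_J=-z\}/p^*$. The law of $(X_i)_{i\in J}$ given $S=0$ has density $f_J(S_J)$ with respect to its unconditional law.

By independence, $p^*$ is at least the product of the largest atoms of $S_B$ and $S-S_B$. The largest atom of $S_B$ is at least $e^{-L}$. So $f_B\le e^L$, and the conditional law on $B$ has relative entropy at most $L$.

Relative entropy with respect to a product law is superadditive over disjoint sets of coordinates. Hence it is at most $L/m$ on one of the given sets $J$. Pinsker's inequality gives $E\min\{1,f_J(S_J)\}\ge1-\sqrt{L/(2m)}$. Finally,
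$$r(y)=Ef_J(S_J-y)\ge E\min\{1,f_J(S_J-y)\}\ge E\min\{1,f_J(S_J)\}-d_J(y).\qquad\square$$

Choose a finite subset $\mathcal H$ of the support of $\pi$ with $\pi(\mathcal H)^j\ge1-\epsilon$. A *move* consists of a nonempty set $I$ of at most $j$ indices, called its *support*, and an entry $h_i\in\mathcal H$ for each $i\in I$. Its *value* is $\sum_Ih_ia_i$. Since $r\le1$, lemma (3.6) implies:

**(5.4)** *Every set of $j$ indices is the support of a move whose value $y$ has $r(y)\ge\beta^j-\epsilon$.*

Select one such move for each $j$-set. An *$R$-bundle* with value $y$ is a family of $R$ moves with disjoint supports, all of value $y$.

**(5.5) Lemma.** *Given $\delta>0$, there is an $R\ge2$, independent of $n$ and the weights, such that $d_J(y)\le\delta$ whenever $J$ contains the supports of an $R$-bundle with value $y\ne0$.*

*Proof.* Each entry of a move is a difference of support points of $q$. So if a move has support $I$ and value $y$, then $S_I$ has two atoms differing by $y$. Each has mass at least some $\eta\in(0,1/2]$, which depends only on $q$, $\mathcal H$ and $j$. Thus the law of $S_I$ is a mixture which, with probability $2\eta$, is a constant plus $y$ times a fair coin.

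Condition on these choices for the $R$ moves, and on everything but the coins. Then $S_J$ is a constant plus $y$ times a binomial $(U,1/2)$ variable, where $U$ is binomial $(R,2\eta)$. The distance between a binomial $(U,1/2)$ law and its unit translate is its largest atom, which is at most $(U+1)^{-1/2}$. Hence $d_J(y)\le E(U+1)^{-1/2}$, and this tends to 0 as $R\to\infty$. □

*Proof of proposition (5.1).* Let $h^*=\max_{h\in\mathcal H}|h|$. Call $B$ *free* if $\sum_Bc_ia_i=0$, with integers $|c_i|\le2h^*$, forces every $c_i$ to vanish. There are three cases.

*Case 1: some free set has at least $n^{1-3\epsilon}$ elements.* Different moves within this set have different values. So (5.4) gives (B).

*Case 2: some set $B$ with at least $n^{1-\epsilon}$ elements has rank at most $n^\epsilon$.* By (5.2), $H(S_J)\le n^{2\epsilon}$ for all $J\subset B$. Choose $\lceil n^{3\epsilon}\rceil$ disjoint subsets of $B$, each of size $\lceil n^{1-5\epsilon}\rceil$. By (5.3), one of them, $J$, satisfies $r\ge1-o(1)-d_J$.

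Write $\mathcal I$ for mutual information. By independence,
$$\sum_{i\in J}\mathcal I(X_i;S_J)\le H(S_J)\le n^{2\epsilon}.$$
So at least half the $i\in J$ have $\mathcal I(X_i;S_J)\le2n^{7\epsilon-1}$.

Fix two support points $v$ and $v+g$ of $q$, with $g>0$. For such an $i$, apply Pinsker's inequality to the laws of $S_J$ given $X_i=v$ and given $X_i=v+g$, comparing each with the law of $S_J$. This gives
$$d_J(g|a_i|)\le d_{J\setminus\{i\}}(g|a_i|)\le Cn^{(7\epsilon-1)/2}.$$
Among these numbers $g|a_i|$, at least $n^{1-5\epsilon-\gamma}/4$ are distinct. Let $s=\lfloor n^{1/2-4\epsilon}\rfloor$. A sum of at most $s$ of them, with repetitions allowed, has $d_J\le Cn^{-\epsilon/2}$, and hence $r\ge1-\epsilon$. By (3.9), these sums take at least $sn^{1-5\epsilon-\gamma}/4$ values. This gives (A).

*Case 3: neither of the above holds.* Take a maximal free set. It has fewer than $n^{1-3\epsilon}$ elements. By maximality, every weight is an integer combination, with bounded coefficients, of the numbers $a_l/(2h^*)!$ for $l$ in this set. So $\{1,\ldots,n\}$ has rank at most $n^{1-3\epsilon}$, and
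$$H(S_{\{1,\ldots,n\}})\le L=2n^{1-3\epsilon}\log n.$$

Fix an integer $s>2/\epsilon$, and take $R$ from (5.5) with $\delta=\epsilon/(2s)$. Let $m=\lceil n^{1-2\epsilon}\rceil$ and $u=\lfloor n^\epsilon\rfloor$.

We try to build disjoint sets $J_1,\ldots,J_m$, each consisting of the supports of $u$ disjoint $R$-bundles. The bundles are added one at a time. If the current set already has bundles with values $y_1,\ldots,y_l$, where $0\le l<u$, the next bundle must use new indices and have its value outside
$$\mathcal V=\Big\{\sum_{i\le l}e_iy_i:e_i\in\{-1,0,1\}\Big\}.$$
The construction uses at most $mujR=o(n)$ indices.

Suppose it can be completed. Since $L/m\to0$, lemma (5.3) gives a set $J$ with $r\ge1-o(1)-d_J$. The values $y_1,\ldots,y_u$ belonging to $J$ have distinct subset sums. Each sum of $s$ of them has $d_J\le\epsilon/2$. So at least $\binom us\ge n^2$ cells have $r\ge1-\epsilon$, and (A) holds.

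Suppose instead that the construction stops early. Let $B$ be the set of unused indices, so $|B|\ge n/2$. Every $R$-bundle within $B$ has its value in the current $\mathcal V$. Call a $j$-subset of $B$ *bad* if it contains the support of a move with value in $\mathcal V$, and *good* otherwise.

For $h\in\mathcal H$ and real $z$, the set $\{i:ha_i+z\in\mathcal V\}$ has rank at most $u$: use the numbers $y_1/h,\ldots,y_l/h$ and $z/h$. Since case 2 fails, this set has fewer than $n^{1-\epsilon}$ elements. To count the bad sets, first choose all the entries of the offending move, and all the indices except one in its support. There are $O(n^{j-1})$ ways to do this, and then fewer than $n^{1-\epsilon}$ choices for the last index. So there are $O(n^{j-\epsilon})$ bad sets, and at least $cn^j$ good ones.

Let $R'=j|\mathcal H|R$. We claim that at most $j!\,(R')^j$ good sets can have selected moves with the same value. Regard a selected move as the set of its $j$ pairs $(i,h_i)$. By the lemma of Erdős and Rado (1960), any family of more than $j!\,(R')^j$ sets of size $j$ contains $R'$ members whose pairwise intersections all coincide.

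If the claim fails, apply this lemma and remove the common intersection. This leaves $R'$ moves of equal value, no two sharing a pair $(i,h_i)$. Their value is outside $\mathcal V$, because they lie in good sets. Each index belongs to at most $|\mathcal H|$ of them, so we can choose $R$ with disjoint supports. These form an $R$-bundle within $B$ with value outside $\mathcal V$, a contradiction.

The selected moves therefore take at least $cn^j$ values, and (5.4) gives (B). □

*Proof of (1.8a).* Choose $j$ to maximize $j\beta^j$. Let $t^2=\kappa'\log n+o(1)$. For fixed $r>0$ we have $\phi_t(r)=n^{-\kappa'/(2r)+o(1)}$. So (5.1) gives
$$\liminf\frac{\log Q(t)}{\log n}\ge\min\Big\{\frac32-\gamma-10\epsilon-\frac{\kappa'}{2(1-\epsilon)},\ \ j(1-4\epsilon)-\frac{\kappa'}{2(\beta^j-\epsilon)}\Big\}.$$
Since $\kappa'<\kappa$, this is positive for small $\epsilon$. Thus $Q(t)\to\infty$, and (3.2) applies. □

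## 6. Examples.

We now check the two arrangements of section 2. In both we use the fact that $n^{-u/r}/r$ increases with $r\in(0,1]$ once $u\log n\ge1$.

**(6.1) Lemma.** *Let $Y=0$ and $a_i=\lceil i/\lfloor n^\gamma\rfloor\rceil$. If $\kappa''>3-2\gamma$, then $P\{M\le\sqrt{\kappa''\lambda\log n}\}\to1$.*

*Proof.* $S$ is integer-valued, with variance $O(n^{3-2\gamma})$. By Chebyshev's inequality, $\sum_yr(y)=1/p^*=O(n^{3/2-\gamma})$. Choose $u$ strictly between $3/2-\gamma$ and $\kappa''/2$. Then
$$\sum_yn^{-u/r(y)}\le n^{-u}\sum_yr(y)\to0.$$
Apply (3.3) with $A=2$. □

**(6.2) Lemma.** *If $\kappa''>2\max_jj\beta^j$, there are distinct integer weights and integer-valued $Y$ for which $P\{M\le\sqrt{\kappa''\lambda\log n}\}\to1$.*

*Proof.* The function $b\mapsto\max_jjb^j$ is continuous on $(0,1)$. So we can choose $W$ in (1.6), with ratio $b<1$, and then $u$, such that
$$\max_jjb^j<u<\kappa''/2.$$
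Translate $W$ so that $X_1+W$ has its mode at 0. Let $Z_i=X_i+W_i$, where the $W_i$ are independent copies of $W$, independent of the $X$'s. Put $C_0=P(Z_1\ne0)/P(Z_1=0)$.

First consider the vector $Z=(Z_1,\ldots,Z_n)$, with $\tilde r(z)=P(Z=z)/P(Z=0)$. Say that $z$ has *level $j$* if exactly $j$ of its coordinates are nonzero. On level $j$ we have $\tilde r\le b^j$, and the sum of $\tilde r$ is at most $(C_0n)^j/j!$. Hence

$$\sum_{z\text{ of level }j}n^{-u/\tilde r(z)}\le\frac{(C_0/b)^j}{j!}\,n^{-(u-jb^j)/b^j}. \tag{6.3}$$

The sum over $j\ge0$ is at most $e^{C_0/b}n^{-\eta}$, where $\eta=u-\max_jjb^j>0$. Also, if $A$ is a large enough constant, then for large $n$

$$\sum_z\tilde r(z)^{A\log n}\le\big(1+C_0b^{A\log n-1}\big)^n\le2. \tag{6.4}$$

Now take $a_i=R^i$ for an integer $R\ge2$, and $Y=\sum_iR^iW_i$. Thus $S=\sum_iR^iZ_i$. Hold $n$ fixed and let $R\to\infty$. The map $z\mapsto\sum_iR^iz_i$ is eventually one-to-one on any given finite set. So the atoms of $S$, suitably listed, converge in $\ell^1$ to those of $Z$.

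The functions $n^{-u/r}$ and $r^{A\log n}$ are Lipschitz on $[0,1]$ and vanish at 0. We may therefore choose $R=R(n)$ so that the two sums in (3.3), taken over all cells, are within $1/n$ of the corresponding sums for $\tilde r$. Then (3.3) completes the proof. □

These two lemmas prove (1.8b). If $\beta<1/2$, then $2\max_jj\beta^j=2\beta<1$. Taking $\kappa''<1$ in (6.2) proves (1.7c).

## 7. Biased Coins.

The value of $\beta$ in (1.9) was found in (3.4). To get the exact lower bound, we must show that repeating a weight is costly. Let $\beta_2$ be the constant (1.6) for the law of $X_1+X_2$.

**(7.1) Lemma.** *For a biased coin, $\beta_2>\beta$.*

*Proof.* Let $q_2$ be the law of $X_1+X_2$, and take the $\pi$ displayed for a coin in the proof of (3.4). At $v=0,1,2$, the ratio $\sum_h\pi(h)q_2(v+h)/q_2(v)$ equals $2\beta$, $\beta$ and $2\beta$, respectively.

Since $q_2(0)\ne q_2(2)$, moving a little mass between $\pi(1)$ and $\pi(-1)$ in the appropriate direction increases the middle ratio. The other two stay above $\beta$. Now apply the first paragraph of the proof of (3.4) to $q_2$. □

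*Proof of theorem (1.9).* Let $t^2=\beta(2\log n-\log\log n+x)+o(1)$. Then

$$n\,\phi_t(\beta)\to\frac{e^{-x/2}}{2\sqrt\pi}. \tag{7.2}$$

Consider a subsequence along which $Q(t)$ is bounded, and use the notation of section 4. Let $D_2$ be the number of values with multiplicity at least 2. For each of them, treat two summands with that weight as one summand with law $q_2$. The proof of (4.1a) then gives $Q(t)\ge D_2\,\phi_t(\beta_2)$, so $D_2\le n^{\beta/\beta_2+o(1)}$. By (7.1), the values with $2\le m_u<\log n$ account for $o(n)$ weights.

If $m_u\ge\log n$, then (4.1b) gives $m_u\le n^{2\beta+o(1)}/u^2$. As $2\beta<1$, these values also account for $o(n)$ weights. Therefore $D=n-o(n)$. The asserted bound follows from (4.1a), (7.2) and (3.2).

For the example, take $t^2=\beta(2\log n-\log\log n+x)$ exactly. Write $S=\sum_{i\le n/2}3^iZ_i$, where $Z_i=X_{2i-1}-X_{2i}$. The digits $Z_i\in\{-1,0,1\}$ can be read off from $S$, and a cell of level $j$ has $r=\beta^j$. The bounds (6.3) and (6.4) hold with $b=\beta$.

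Choose $u$ with $\max_{j\ne1}j\beta^j=2\beta^2<u<\beta$. Apply (3.3) to the cells whose level is not 1. With probability tending to one, none of them has excess above $t\sqrt\lambda$.

There are exactly $n$ cells of level 1. Their total probability is $n\beta p^*$, which tends to 0 because $p^*$ is exponentially small. Their total count is binomial, and is within $n\beta p^*$ in total variation of a Poisson variable with the same mean. Distributing the total uniformly over these cells shows that their counts are jointly within $o(1)$ of $n$ independent Poisson variables with mean $\beta\lambda$.

If $N$ is Poisson with mean $m\to\infty$, Cramér's theorem (Petrov, 1975, chapter VIII) gives $P\{N>m+z\sqrt m\}\sim\bar\Phi(z)$ for $0\le z=o(m^{1/6})$. This applies with $m=\beta\lambda$ and $z=t/\sqrt\beta$, because $\lambda/(\log n)^3\to\infty$. Hence
$$P\{M\le t\sqrt\lambda\}=\big\{1-[1+o(1)]\,\phi_t(\beta)\big\}^n+o(1).$$
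By (7.2), this converges to the bound in (1.9). □

## References

Cover, T. M. and Thomas, J. A. (2006), *Elements of Information Theory*, 2nd Ed. Wiley, Hoboken.

Croot, E. and Sisask, O. (2010), A Probabilistic Technique for Finding Almost-Periods of Convolutions. *Geom. Funct. Anal.*, 20, 1367–1396.

Diaconis, P. and Freedman, D. (1980), The Difference Between the Empirical Histogram and the Probability Histogram for Sums. Technical Report 288, Department of Statistics, Stanford University. Published as: On the Maximum Difference Between the Empirical and Expected Histograms for Sums. *Pacific J. Math.*, 100 (1982), 287–327.

Erdős, P. (1945), On a Lemma of Littlewood and Offord. *Bull. Amer. Math. Soc.*, 51, 898–902.

Erdős, P. and Rado, R. (1960), Intersection Theorems for Systems of Sets. *J. London Math. Soc.*, 35, 85–90.

Freedman, D. (1977), A Central Limit Theorem for Empirical Histograms. *Z. Wahrscheinlichkeitstheorie*, 41, 1–11.

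Halász, G. (1977), Estimates for the Concentration Function of Combinatorial Number Theory and Probability. *Period. Math. Hungar.*, 8, 197–211.

Juškevičius, T. and Kurauskas, V. (2019), On Littlewood–Offord Problem for Arbitrary Distributions. arXiv:1912.08770.

Kaimanovich, V. A. and Vershik, A. M. (1983), Random Walks on Discrete Groups: Boundary and Entropy. *Ann. Probab.*, 11, 457–490.

Kontorovich, A. and Painsky, A. (2024), Distribution Estimation under the Infinity Norm. arXiv:2402.08422.

Kurauskas, V. (2026), An Asymptotically Optimal Bound for the Concentration Function of a Sum of Independent Integer Random Variables. arXiv:2603.11043.

Mallows, C. L. (1968), An Inequality Involving Multinomial Probabilities. *Biometrika*, 55, 422–424.

Petrov, V. V. (1975), *Sums of Independent Random Variables*. Springer, New York.

Raz, R. (1998), A Parallel Repetition Theorem. *SIAM J. Comput.*, 27, 763–803.

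Sárközy, A. and Szemerédi, E. (1965), Über ein Problem von Erdős und Moser. *Acta Arith.*, 11, 205–208.

Singhal, M. (2019), Erdős–Littlewood–Offord Problem with Arbitrary Probabilities. arXiv:1912.02886.

Slud, E. V. (1977), Distribution Inequalities for the Binomial Law. *Ann. Probab.*, 5, 404–412.

Tao, T. and Vu, V. (2009), Inverse Littlewood–Offord Theorems and the Condition Number of Random Discrete Matrices. *Ann. of Math.*, 169, 595–632.
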